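# Memory-Bounded Turing-Optimal Learners Cannot Beat Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network trained by SGD with random restarts can match every efficient learning algorithm that has a short program (Goel, Kakade, Kalai and Zhang, 2022). That construction stores its whole training set, and its number of restarts grows at least exponentially with the program length. Can a better architecture avoid both costs? We show, with no complexity assumption, that it cannot. We construct $K$ efficient one-pass learners, each using $S$ bits of memory and $m$ examples, such that any one-pass learner that matches all of them using $W$ bits and $N$ examples has $WN\ge(1-o(1))KSm$. Running all $K$ learners attains this bound, so even its leading constant is exact. For learners described by $s$-state Turing machines, the overhead is $s^{\Theta(s)}$. The proof rests on a lemma which says that a streaming algorithm can do essentially no better than to fill its memory with whole items.

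## 1 Introduction

Choosing a learning algorithm is usually a job for a person. Goel et al. (2022) showed that a neural network (NN) can do this job itself. Their recurrent convolutional network is *Turing-optimal*: with random restarts, it learns as well as any polynomial-time learner described by a Turing machine (TM) with a constant number $s$ of states.

Their construction pays twice. It copies the training set into a dense layer, and a single run is only guaranteed to succeed with probability $s^{-O(s^2)}$. The authors propose shrinking the dense layer to the memory that the simulated algorithm uses. They also identify the size of the constants as their main limitation, and suggest that exhaustive search may be unavoidable.

This raises the question of whether a network *about as large as the best algorithm's memory* can discover that algorithm *without trying every candidate*. We measure the cost of a training run by its bits of trainable state times its number of examples. At fixed precision, this is the familiar product of parameters and steps. Our main result is that, in the worst case,

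> a budget that suffices to run $j$ candidate algorithms, but not $j+1$, matches at most $j$ of them.

This holds for every architecture, initialization and optimizer, even with unlimited computation. The labels are noiseless, and the right candidate learns them perfectly, while the network is only asked to beat random guessing.

Counting programs does not prove this. The network may know the code of every candidate and share memory among them. Only one candidate matters on any given problem, so the network could also use the labels to discard the others early. Indeed, once storing examples is cheap, the overhead does not grow with the number of candidates (Observation 1).

**Caches.** Our main tool associates a *cache* with an arbitrary algorithm that reads random $n$-bit items using $W$ bits of memory. The cache holds at most $(1+o(1))W/n$ items, and an evicted item never returns. The algorithm has exponentially small correlation with any parity of inner products between evicted items and later ones. Because the bound on the cache size loses no constant factor, neither does our theorem.

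### 1.1 Related work

**Universal search.** Levin (1973) showed how to compete with every program at a cost exponential in its length. Nakkiran (2021) and Goel et al. (2022) apply this idea to learning. Hutter (2002) removes the exponential multiplicative factor for programs whose correctness and running time are provable. All of these are upper bounds.

**Memory lower bounds for learning.** Raz (2016) proved that learning parities takes quadratic memory or exponentially many examples. We use the generalization by Garg, Raz and Tal (2018).

Closest to our result are bounds on the product of memory and samples. Building on O. Shamir (2014), Dagan and Shamir (2018) show that finding one weak correlation among many costs as much as testing each, up to logarithmic factors. Their bound allows several passes but needs polynomially small correlations. Brown, Bun and Smith (2022) prove one-pass bounds at constant error for natural classes, again up to logarithmic factors. Like us, they exploit the learner's uncertainty about future arrivals. If the hypotheses are divided among $K$ learners, bounds of this kind give at best an overhead of $K$ divided by logarithms of the problem size. This is empty in the regime of Turing-optimality, where $K$ is constant and the problem grows. To our knowledge, no earlier bound determines the overhead exactly.

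**Many tasks and many experts.** Chen, Papadimitriou and Peng (2022) show that the memory needed for continual learning grows linearly with the number of tasks. There, every task has to be solved. One can compete with $K$ experts in memory far below $K$ (see Peng and Rubinstein, 2023), but experts supply their predictions for free, whereas our candidates must be trained.

**Techniques.** The cache is built from the density-restoring partition of Göös, Pitassi and Watson (2017), which Chattopadhyay et al. (2019) combine with inner products in communication complexity. Our contribution is to apply it to a memory that is overwritten, so that items leave the cache, and to control the resulting errors jointly. The hard distributions combine secret sharing (A. Shamir, 1979), inner-product encodings (Davì, Dziembowski and Venturi, 2010), and the difficulty of seeing collisions with little memory (Jaeger and Tessaro, 2019; Dinur, 2020). Our expansion over the dual code follows Benhamouda et al. (2018).

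## 2 Preliminaries

Examples are drawn i.i.d. from a distribution $\mathcal D$ on $\{-1,1\}^d\times\{-1,1\}$. The error of a classifier $c$ is $\mathrm{err}_{\mathcal D}(c)=\Pr_{(x,y)\sim\mathcal D}[c(x)\ne y]$. We call $\mathcal D$ *noiseless* if $y$ is a function of $x$. Logarithms are in base 2.

### 2.1 One-pass learners

**Definition 1 ($(W,N)$-learner).** A deterministic $(W,N)$-learner starts in a fixed state $M_0$, reads examples $Z_1,\dots,Z_N$, and computes
$$M_t=\phi_t(M_{t-1},Z_t)\in\{0,1\}^W .$$
It outputs a classifier determined by $M_N$. The maps $\phi_t$ and the output map are arbitrary. A randomized $(W,N)$-learner is a distribution over deterministic ones.

Only the memory carried from one example to the next is counted. Scratch space and random bits are free.

### 2.2 Training pipelines

One pass of SGD over $N$ examples is a $(W,N)$-learner, where $W$ counts the bits of the trainable weights and the optimizer state. Frozen weights, activations and the random seed are free, so the network may be arbitrarily wide and deep. A pipeline that trains several networks along one stream, and adaptively stops, copies or restarts them, is also a $(W,N)$-learner with $W$ its total state. Restarts that reuse a training set are treated in Corollary 2.

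## 3 The price of matching a family of learners

Let $B_1,\dots,B_K$ be deterministic $(S,m)$-learners. The *overhead* of a $(W,N)$-learner is
$$\rho=\frac{WN}{Sm}.$$

**Definition 2 (matching).** A learner $A$ *$(\varepsilon,\delta)$-matches* the family if, for every $\mathcal D$, every $k\in[K]$ and every $e\ge0$,
$$\Pr[\mathrm{err}_{\mathcal D}(A)\le e+\varepsilon]\ \ge\ \Pr[\mathrm{err}_{\mathcal D}(B_k)\le e]-\delta .$$
The *price* is the least overhead with which every family of $K$ deterministic $(S,m)$-learners in dimension $d$ can be $(\varepsilon,\delta)$-matched.

The probably algorithmically optimal (PAO) guarantee of Goel et al. implies matching, so our lower bounds apply to it. Exhaustive search shows that the price is at most about $K$. Storing examples gives a second upper bound.

**Observation 1 (memorization).** *For fixed $\varepsilon,\delta$ and $\log K\le\min\{m,S\}$, the price is $O(\min\{md/S,\ Sd/m\})$.*

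The proof is in Appendix A. Search can therefore be optimal only when both ratios are $\Omega(K)$. We will assume that they are at least polynomial in $K$.

**Definition 3 (admissible sizes).** The triple $(d,m,S)$ is *$\Lambda$-admissible* if $S\ge d$ and
$$\min\Big\{\frac{md}{S},\ \frac{Sd}{m},\ \frac{d}{\log (Sm)}\Big\}\ge\Lambda .$$

For example, for any constants $\Lambda$ and $a\ge1$, the choice $S=m=d^a$ is admissible for all large $d$.

## 4 Optimality of exhaustive search

We now state our main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $K\ge2$ and $0<\gamma\le1/2$, and let $(d,m,S)$ be $(K/\gamma)^C$-admissible. There are deterministic $(S,m)$-learners $B_1,\dots,B_K$ and priors $\Pi_1,\dots,\Pi_K$ over noiseless distributions such that:*

1. *On every $\mathcal D$ in the support of $\Pi_k$, the learner $B_k$ has error zero with probability at least $1-\gamma$.*
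2. *Every $(W,N)$-learner $A$ satisfies*
$$\sum_{k=1}^K\ \Pr_{\mathcal D\sim\Pi_k}\Big[\mathrm{err}_{\mathcal D}(A)\le\tfrac12-\gamma\Big]\ \le\ \Big\lfloor\frac{WN}{Sm}+\gamma\Big\rfloor+\gamma .$$

*A single program, given the index $k$, implements $B_k$ for all values of the parameters and outputs a circuit in time $(dm)^{O(1)}$.*

**Remark.** The probabilities include the examples and the coins of $A$. There is no restriction on how the budget is divided between $W$ and $N$. The floor shows that fractional budgets are wasted: for small $\gamma$, overhead $1.99$ achieves no more than running one candidate.

The theorem determines the price.

**Corollary 1.** *Fix $K\ge2$, $\varepsilon\in(0,1/2)$ and $\delta\in(0,1)$, with $\delta K$ not an integer. Over $\Lambda$-admissible sizes, the price tends to $\lceil(1-\delta)K\rceil$ as $\Lambda\to\infty$. In particular, it tends to $K$ when $\delta<1/K$.*

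It also bounds the number of restarts needed for Turing-optimality.

**Corollary 2.** *There is an absolute constant $c_0$ with the following property. Let $s\ge c_0+2$ and $K=(s-c_0)^{s-c_0}$, and assume the hypotheses of Theorem 1. Suppose a procedure runs a $(W,N)$-learner $L$ times, on the same or on fresh examples, and returns one of the resulting classifiers. Then there is a noiseless distribution on which*

- *some $s$-state polynomial-time $(S,m)$-learner has error zero with probability at least $1-\gamma$, and*
- *the procedure has error at most $1/2-\gamma$ with probability at most $L(\rho+2\gamma)/K$.*

Thus a network whose overhead per run is $2^{O(s)}$ needs $s^{(1-o(1))s}$ restarts. There are only $s^{O(s)}$ machines with $s$ states, so this is tight up to the constant in the exponent.

We next describe the hard distributions and outline the argument. Appendix B contains the complete proofs.

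### 4.1 The hard distributions: one secret in $K$ channels

Let $\eta=1/\lceil100K/\gamma\rceil$, and set
$$f=\lfloor\eta^{30}d\rfloor,\qquad q=2^f,\qquad \ell=12\eta^{-2},\qquad n=\ell f,\qquad b=\lfloor(1-\eta)S/n\rfloor,$$
$$p=\frac{b}{\eta m},\qquad R=\eta^{-20}b,\qquad \mu=\frac{bpm}{2R}=\frac{\eta^{19}b}{2},\qquad h=\lceil\eta\mu\rceil,\qquad J=\lceil(1-8\eta)\mu\rceil .$$
Each $B_k$ will store $b$ items of $n$ bits and use them to collect about $\mu$ shares of a secret.

Let $\mathbb F$ be the field with $q$ elements, and let $\chi(z)=(-1)^{\mathrm{Tr}(z)}$. We identify integers below $q$ with elements of $\mathbb F$ through their binary expansions.

**Labels.** For a polynomial $P$ over $\mathbb F$ and $a=(a_0,a_1)\in\mathbb F^2$, put
$$F_P(a)=\chi(a_1P(a_0)).$$
The target function is $F_{P+Q}$. The polynomial $P$ has degree less than $h$ and is the secret. The polynomial $Q$ has degree less than $b$, and serves only to rule out learners with very little memory.

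**Shares.** There are $2R$ *addresses* $0,\dots,2R-1$, grouped into *pairs* $\{2r,2r+1\}$. Each *channel* $k\in[K]$ has a table $T_k$, which assigns to every address an $n$-bit *payload* $(v,z)\in\mathbb F^{\ell-1}\times\mathbb F$. If $T_k(2r)=(v,z)$ and $T_k(2r+1)=(v',z')$, then the *share* of pair $r$ in channel $k$ is
$$w_k(r)=z+z'+\langle v,v'\rangle .$$

**Examples.** The tuple $(P,Q,T_1,\dots,T_K)$ defines a distribution $\mathcal D$. An example contains a uniform $a\in\mathbb F^2$ and has label $F_{P+Q}(a)$. Independently, with probability $p$, it is marked *active* and also contains
$$i,\quad Q(i),\quad T_1(i),\dots,T_K(i)$$
for a uniform address $i$. Every example starts with a fixed header of at most $20f$ bits, which lists $f,\ell,b,h,J$ and an irreducible polynomial defining $\mathbb F$. Examples are padded to $d$ bits.

**Definition 4 (the priors).** Under the *null prior* $\Pi_0$, the polynomials $P,Q$ and all payloads are independent and uniform. The prior $\Pi_k$ is $\Pi_0$ conditioned on the existence of a polynomial $g$ of degree less than $J$ such that
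$$w_k(r)=g(r)+r^JP(r)\qquad\text{for all }0\le r<R. \tag{1}$$

### 4.2 Proof sketch for Theorem 1

**Collection.** The learner $B_k$ stores $b$ payloads of channel $k$ and waits for their partners. It obtains about $\mu$ shares, just more than the $J+h$ needed to interpolate (1).

**Caching.** Under the null prior, any learner has a cache of about $W/n$ payloads. It cannot predict future addresses, so each cached payload meets its partner at rate about $p/(2R)$. Across all channels it therefore catches at most about
$$N\cdot\frac Wn\cdot\frac p{2R}\approx\rho\mu$$
shares. At most $\lfloor\rho+\gamma\rfloor$ channels can come close to the threshold $J$.

**Secrecy.** As long as channel $k$ stays below the threshold, the learner cannot distinguish $\Pi_k$ from $\Pi_0$, even if it is told $P$. This is why early stopping does not help. Under $\Pi_0$ only the labels carry information about $P$, and learning from them costs more than $KSm$.

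## 5 Discussion

**Initialization as a prior over programs.** At overhead one, Theorem 1 says that the success probabilities on the $K$ priors sum to at most $1+\gamma$. A network of this size does no better than drawing one program at random and running it. A different architecture or optimizer can favor some programs only at the expense of others.

**Learning the filter.** Goel et al. use SGD only to store examples, and ask whether it can do more. Our model allows the shared filter to be trained by any rule. On our distributions, this cannot reduce the cost below that of enumeration.

**Memory and time.** The network of Goel et al. stores $\Theta(md)$ bits. At admissible sizes its overhead already exceeds $K$, so Corollary 2 does not bound its own number of restarts. The corollary applies once the dense layer is shrunk as they propose. A lower bound on running time that is superpolynomial in $s$ and the other parameters would imply $\mathrm P\ne\mathrm{NP}$, since otherwise the best $s$-state machine on a validation set can be found in polynomial time.

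## 6 Conclusion

We determined the cost, in memory times examples, of competing with $K$ one-pass learners at admissible sizes: it is the cost of running all of them. In this measure, a constant exponential in the program length is inherent to Turing-optimality. It remains open to determine the price when the smaller ratio in Observation 1 lies between $K$ and $K^C$.

**Limitations.** Each run makes one pass over its data. Our argument does not cover several epochs, since a second pass can know which addresses will meet their partners. The distributions are artificial, and the exponent $C$ is large. Natural families of algorithms may well share work.

## Appendix A. Proof of Observation 1

For the first bound, store $m+O(\varepsilon^{-2}\log(K/\delta))=O(m)$ examples. Run every $B_k$ on the first $m$, and return the classifier with the least error on the rest. By Hoeffding's inequality this matches the family, and it has $WN=O(m^2d)$.

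For the second bound, note that the family has at most $K2^S$ possible outputs. Store $O(\varepsilon^{-2}(S+\log(K/\delta)))=O(S)$ examples, and return the possible output with the least empirical error. This has $WN=O(S^2d)$. ∎

## Appendix B. Proof of Theorem 1

**Organization.** We first analyze the learners $B_k$ (B.1) and prove the cache lemma (B.2). We then show that a learner can open few channels (B.3), that a closed channel is useless (B.4), and that the labels alone do not suffice (B.5). Section B.6 combines these facts, and B.7 proves the corollaries.

We will use the following consequences of our choice of parameters. First, $\eta\le1/400$ and $K\eta\le\gamma/100$. Since $S\ge d$, we have $n\le12\eta^{28}S$, and hence
$$(1-2\eta)S\le bn\le(1-\eta)S,\qquad b\ge\eta^{-27},\qquad \mu\ge\eta^{-7},\qquad hf\ge\eta^{23}S. \tag{2}$$
Next, $\Lambda=(K/\gamma)^C\ge\eta^{-C/5}$, and admissibility gives $d,m\ge\Lambda$. For large $C$ we get $f\ge\eta^{31}d$. The three ratios in Definition 3 then give
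$$p\le\eta^{-32}/\Lambda\le\eta,\qquad h^2f^3\ge\eta^{77}\Lambda\,Sm,\qquad q\ge(Sm)^{\eta^{31}\Lambda}. \tag{3}$$
In particular, by increasing $C$ we can make $q$ exceed any fixed power of $Sm/\eta$. We use this below without further comment. An example has at most $\eta^{-3}f\le d$ bits before padding, so the construction is well defined.

### B.1 The learners $B_k$

The learner keeps the header and at most $b$ records. On an active example with address $i$, it acts as follows.

- If the pair of $i$ has no record and there is room, it creates the record $(i,Q(i),T_k(i))$.
- If $i$ is the partner of a recorded address, it computes the share of that pair and adds it to the record.

At the end, it interpolates $Q$ from the $b$ recorded values. It interpolates the right side of (1) from $J+h$ shares, and reads off $P$ from the top $h$ coefficients. It outputs a circuit for $F_{P+Q}$, or a constant if it has too few records or shares. This takes polynomial time, and the memory is at most $b(n+4f)+20f\le(1+\eta)bn\le S$.

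**Lemma 1.** *On any $\mathcal D$ in the support of $\Pi_k$, the learner $B_k$ outputs $F_{P+Q}$ with probability at least $1-2\eta$.*

*Proof.* While there is room, each example creates a record with probability at least $p(1-b/R)\ge2p/3$. By a Chernoff bound, there are $b$ records after $\lceil3\eta m\rceil$ examples, except with probability $e^{-b/4}\le\eta$.

Condition on these records. At least $(1-4\eta)m$ examples remain. Since $pm/(2R)\le\eta$, each of the $b$ partner addresses appears among them with probability between $(1-5\eta)\frac{pm}{2R}$ and $\frac{pm}{2R}$. These events are pairwise negatively correlated. The number that occur therefore has mean at least $(1-5\eta)\mu$ and variance at most $\mu$. By Chebyshev's inequality it is at least $(1-6\eta)\mu\ge J+h$, except with probability $1/(\eta^2\mu)\le\eta$. ∎

This proves part 1 of the theorem.

### B.2 The cache lemma

This section does not depend on our construction, and holds for any $\eta\in(0,1)$. Let the *items* $X_{t,k}$, for $t\in[N]$ and $k\in[K]$, be independent and uniform on a set $\Omega$ of size $2^n$. Write $X_t=(X_{t,1},\dots,X_{t,K})$. Let $M_0$ be constant, and let $M_t=\phi_t(M_{t-1},X_t)\in\{0,1\}^W$.

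**Lemma 2.** *There are random variables $\sigma_t$ and random sets $H_t$, with $\sigma_0$ constant and $H_0=\emptyset$, that have the following properties. Write $\tau_t=(\sigma_{t-1},X_t)$.*

1. *Causality: $\sigma_t$ is a function of $\tau_t$. It determines $M_t$, the set $H_t\subseteq H_{t-1}\cup(\{t\}\times[K])$, and the items indexed by $H_t$. All of these functions depend only on $\phi_1,\dots,\phi_t$.*

2. *Size: for every $t$ and every $x\ge0$, we have $\Pr[(1-\eta)n|H_t|>W+x]\le2^{-x}$.*

3. *Forgetting: fix $k$, and fix times $t_e<t'_e$ for $e\in[u]$, all $2u$ of them distinct. Let $g_1,\dots,g_N$ be complex functions of modulus at most $1$. Let $\psi_1,\dots,\psi_u$ be $\Omega\times\Omega$ matrices of operator norm at most $\lambda2^{n/2}$. Then*
$$\left|\mathbb E\left[\prod_{t=1}^Ng_t(\tau_t)\prod_{e=1}^u\mathbf 1\big[(t_e,k)\notin H_{t'_e-1}\big]\,\psi_e(X_{t_e,k},X_{t'_e,k})\right]\right|\le\big(N\lambda2^{-\eta n/2}\big)^u .$$

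*Proof.* **Part 1.** Suppose that $\sigma_{t-1}$ has been defined. Then $\tau_t$ determines $M_t$. It also determines the set $H_{t-1}\cup(\{t\}\times[K])$ of *available* items, together with their values. A *partial assignment* $\pi$ gives values to some set of $|\pi|$ items. Write $\tau\models\pi$ if all of these items are available in $\tau$ and have these values.

For each value of $M_t$, let $Y$ be the set of values of $\tau_t$ that produce it and have positive probability. Choose $\pi$ with $|\pi|$ as large as possible subject to
$$\Pr[\tau_t\models\pi\mid\tau_t\in Y]\ge2^{-\eta n|\pi|}, \tag{4}$$
breaking ties by a fixed rule. The empty assignment always qualifies. Make $\{\tau\in Y:\tau\models\pi\}$ a *cell*, remove it from $Y$, and repeat until $Y$ is empty. Let $\sigma_t$ be the cell containing $\tau_t$, and let $H_t$ be the domain of that cell's assignment. Part 1 follows.

By maximality in (4), if $\pi'$ assigns only items outside the set $H_t$ of a cell $\sigma$, then
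$$\Pr[\tau_t\models\pi'\mid\sigma_t=\sigma]\le2^{-\eta n|\pi'|}. \tag{5}$$

**Part 2.** The items are uniform, so a cell with assignment $\pi$ has probability at most $2^{-n|\pi|}$. By (4), the set $Y$ from which it was removed has probability at most $2^{-(1-\eta)n|\pi|}$. If $(1-\eta)n|\pi|>W+x$, this is less than $2^{-W-x}$. For each value of $M_t$ the successive sets $Y$ are nested, so all such cells lie in one set of probability less than $2^{-W-x}$. Now sum over the at most $2^W$ values of $M_t$.

**Part 3.** Say that an item is *evicted at time $t$* if it is available at time $t$ but is not in $H_t$. This event is determined by $\tau_t$. The event $(t_e,k)\notin H_{t'_e-1}$ is the disjoint union, over $\theta_e\in[t_e,t'_e-1]$, of the events that $(t_e,k)$ is evicted at time $\theta_e$. There are at most $N^u$ choices of $(\theta_e)$. Fix one, and absorb the eviction indicators into the functions $g_t$. It suffices to bound the resulting expectation by $(\lambda2^{-\eta n/2})^u$.

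Let $U_t=\{e:\theta_e\le t<t'_e\}$ index the evicted items that are still waiting for their partners. For a cell $\sigma$ and $x\in\Omega^{U_t}$, define
$$\nu_t(\sigma,x)=\mathbb E\Big[\mathbf 1\big[\sigma_t=\sigma,\ (X_{t_e,k})_{e\in U_t}=x\big]\prod_{j\le t}g_j(\tau_j)\prod_{e:\,t'_e\le t}\psi_e(X_{t_e,k},X_{t'_e,k})\Big].$$
We track the potential
$$\Psi_t=\sum_{\sigma,x}\frac{|\nu_t(\sigma,x)|^2}{\Pr[\sigma_t=\sigma]},$$
which starts at $\Psi_0=1$. We pass from $t-1$ to $t$ in two steps.

*Arrival.* Let $U'=U_{t-1}\setminus\{e:t'_e=t\}$. For $\tau=(\sigma,y)$ with $y\in\Omega^K$, and for $x\in\Omega^{U'}$, put
$$\nu'(\tau,x)=\begin{cases}2^{-nK}\displaystyle\sum_{x_e\in\Omega}\nu_{t-1}(\sigma,(x,x_e))\,\psi_e(x_e,y_k)&\text{if }t=t'_e\text{ for some }e,\\[2mm] 2^{-nK}\,\nu_{t-1}(\sigma,x)&\text{otherwise.}\end{cases}$$
Let $\Psi'=\sum_{\tau,x}|\nu'(\tau,x)|^2/\Pr[\tau_t=\tau]$, and note that $\Pr[\tau_t=\tau]=2^{-nK}\Pr[\sigma_{t-1}=\sigma]$. In the second case, $\Psi'=\Psi_{t-1}$. In the first case,
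$$\Psi'=\sum_{\sigma,x}\frac{2^{-n}}{\Pr[\sigma_{t-1}=\sigma]}\sum_{y_k}\Big|\sum_{x_e}\nu_{t-1}(\sigma,(x,x_e))\,\psi_e(x_e,y_k)\Big|^2\le\lambda^2\,\Psi_{t-1}.$$

*Eviction.* Let $V=\{e:\theta_e=t\}$, so that $U_t$ is the disjoint union of $U'$ and $V$. View $x_V\in\Omega^V$ as an assignment to the items $(t_e,k)$ with $e\in V$. The function $g_t$ vanishes unless these items are available, and $X_t$ is independent of the past. Hence
$$\nu_t(\sigma,(x,x_V))=\sum_{\tau\in\sigma,\ \tau\models x_V}g_t(\tau)\,\nu'(\tau,x).$$
This is zero unless these items lie outside the set $H_t$ of $\sigma$. If they do, (5) and Cauchy–Schwarz give
$$\frac{|\nu_t(\sigma,(x,x_V))|^2}{\Pr[\sigma_t=\sigma]}\le2^{-\eta n|V|}\sum_{\tau\in\sigma,\ \tau\models x_V}\frac{|\nu'(\tau,x)|^2}{\Pr[\tau_t=\tau]} .$$
Each $\tau$ occurs for at most one $(\sigma,x_V)$. Summing gives $\Psi_t\le2^{-\eta n|V|}\Psi'$.

Each $e$ takes part in one arrival and one eviction, so $\Psi_N\le(\lambda^22^{-\eta n})^u$. Finally, $U_N$ is empty, and the expectation we want is $\sum_\sigma\nu_N(\sigma)$. By Cauchy–Schwarz its modulus is at most $\sqrt{\Psi_N}$. ∎

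### B.3 Few channels are open

In Sections B.3 to B.5, fix a deterministic $(W,N)$-learner with $\rho\le K$ and $W\ge bf/2$. By (2),
$$N\le\frac{2KSm}{bf}\le4K\ell m\le\eta^{-3}m,\qquad\text{and so}\qquad pN\le\eta^{-4}b. \tag{6}$$
For $0\le k\le K$, write $\Pr_k$ for the experiment that draws $\mathcal D$ from $\Pi_k$ and runs the learner.

Call time $t$ *free* if example $t$ is active and no other example has the same address. If $t$ is free, let $X_{t,k}$ be its payload in channel $k$. Otherwise, let $X_{t,k}$ be an independent uniform dummy, which the learner ignores. Let $\omega$ record:

- the polynomials $P,Q$ and the points $a$ of all examples;
- which examples are active, and which of those have equal addresses;
- the payloads in the active examples that are not free.

It does not record the addresses themselves. Under $\Pr_0$ and given $\omega$, the distinct addresses are a uniform sample without replacement. The items $X_{t,k}$ are i.i.d. uniform and independent of the addresses.

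Given $\omega$ and the addresses, the learner has the form considered in Lemma 2, with $\phi_t$ depending only on $\omega$ and the address at time $t$. We take $\sigma_t$, $\tau_t$ and $H_t$ from that lemma. By causality, $H_t$ is a function of $\omega$ and of the addresses and items up to time $t$. The same functions define these variables under every $\Pr_k$.

A pair is *simple* if each of its two addresses appears exactly once. It is *crowded* if its addresses appear at least three times in total. Every other pair has an address that never appears. A simple pair that appears at times $t<t'$ is *caught in channel $k$* if $(t,k)\in H_{t'-1}$. Channel $k$ is *open* if
$$\#\{\text{crowded pairs}\}+\#\{\text{pairs caught in channel }k\}>(1-\eta)J,$$
and *closed* otherwise.

**Lemma 3.** $\ \sum_{k=1}^K\Pr_0[k\text{ is open}]\le\lfloor\rho+\gamma\rfloor+4K\eta$.

*Proof.* We show that at most $\rho+\gamma$ channels are open, except with probability $4\eta$. Let $N_0$ be the number of active examples, and put $\bar H=\frac{(1+\eta)W}{(1-\eta)n}$. Each of the following statements fails with probability at most $\eta$.

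(i) There are at most $\eta\mu$ crowded pairs. By (6), their expected number is at most $R(pN/R)^3\le\eta^{28}b\le\eta^2\mu$, so Markov's inequality applies.

(ii) $|H_t|\le\bar H$ for all $t$. Since $f\le\eta W$, part 2 of Lemma 2 with $x=f$ bounds the failure probability by $N/q$.

(iii) $N_0\le\max\{\eta^{-4},(1+\eta)pN\}$. Use Markov's inequality if $pN\le\eta^{-3}$, and Chebyshev's inequality otherwise.

If $N_0\le\eta^{-4}$, no channel is open, because $\mu\ge\eta^{-7}$. So fix an $\omega$ with $N_0\le(1+\eta)pN$. By (6), $N_0\le2\eta R$.

Let $C_t\in[0,K]$ be the number of channels that catch a pair whose second address arrives at time $t$. It is zero unless $t$ is free. At a free time, given the earlier addresses and items, the address is uniform over at least $2R(1-\eta)$ values. Each member of $H_{t-1}$ contributes to $C_t$ for at most one of these values. Hence the conditional means of $C'_t=C_t\,\mathbf 1[|H_{t-1}|\le\bar H]$ sum to at most
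$$\frac{N_0\bar H}{2R(1-\eta)}\le\frac{(1+\eta)^2}{(1-\eta)^2}\cdot\frac S{bn}\cdot\rho\mu\le(1+7\eta)\rho\mu .$$
The conditional variances sum to at most $K$ times this, which is at most $\eta^{-2}\mu$. We apply Chebyshev's inequality to the associated martingale. Except with probability $\eta^{-4}/\mu\le\eta$, it gives

(iv) $\sum_tC'_t\le((1+7\eta)\rho+\eta)\mu$.

By (i), every open channel catches at least $(1-\eta)J-\eta\mu\ge(1-10\eta)\mu$ pairs. By (ii) and (iv), the number of open channels is therefore at most
$$\frac{(1+7\eta)\rho+\eta}{1-10\eta}\le\rho+20K\eta\le\rho+\gamma .$$
This number is an integer and never exceeds $K$. Taking expectations proves the lemma. ∎

### B.4 A closed channel reveals nothing

**Lemma 4.** *For every $k\in[K]$ and every event $G$ determined by $\omega$ and $M_N$,*
$$\big|\Pr\nolimits_k[G,\ k\text{ is closed}]-\Pr\nolimits_0[G,\ k\text{ is closed}]\big|\le1/q .$$

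*Proof.* Let $\mathcal C\subseteq\mathbb F^R$ consist of the evaluations at $0,\dots,R-1$ of the polynomials of degree less than $J$. Any $J$ coordinates of a codeword can be chosen freely, so every nonzero $\alpha\in\mathcal C^\perp$ has more than $J$ nonzero entries. Under $\Pr_0$, the shares are uniform and independent of $P$. The density of $\Pr_k$ with respect to $\Pr_0$ is therefore
$$q^{R-J}\,\mathbf 1[(1)\text{ holds for some }g]=\sum_{\alpha\in\mathcal C^\perp}\ \prod_r\chi\big(\alpha_r(w_k(r)-r^JP(r))\big).$$
It follows that the difference in the lemma is $\sum_{\alpha\ne0}E_\alpha$, where
$$E_\alpha=\mathbb E_0\Big[\mathbf 1[G]\ \mathbf 1[k\text{ is closed}]\ \prod_r\chi\big(\alpha_r(w_k(r)-r^JP(r))\big)\Big].$$

Fix $\alpha$ with support of size $j>J$, and condition on $\omega$ and the addresses. Suppose some pair in the support has an address that never appears. The coordinate $z$ of its payload is uniform and independent of the rest of the integrand, so the conditional expectation is zero. We may thus assume that both addresses of every pair in the support appear. Each of these pairs is then simple or crowded.

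Split the expectation according to the set $U$ of simple pairs in the support that are not caught in channel $k$. There are at most $2^j$ such sets. If $k$ is closed, then $|U|\ge j-(1-\eta)J\ge\eta j$, so only sets this large contribute. For a fixed $U$, we put each factor into the form required by part 3 of Lemma 2.

- The indicator of $G$ is a function of $\tau_N$.
- A crowded pair has at least one payload fixed by $\omega$. Its character depends on at most one item, and hence on a single $\tau_t$.
- Consider a simple pair in the support but outside $U$, at times $t<t'$. Its character, multiplied by the indicator that it is caught, is a function of $\tau_{t'}$.
- The indicator that $k$ is closed is a function of $\sum_tc_t$, where $c_t\in\{0,1\}$ indicates a catch in channel $k$ at time $t$ and is determined by $\tau_t$. Fourier expansion over $\mathbb Z_{N+1}$ writes this indicator as a sum of $N+1$ products $\prod_tg_t(\tau_t)$ with $|g_t|\le1$.
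- A pair in $U$ contributes the indicator that it is not caught, times the matrix $\pm\chi(\alpha_r(z+z'+\langle v,v'\rangle))$. This matrix is the tensor product of a rank-one $q\times q$ sign matrix and a Hadamard matrix of order $q^{\ell-1}$. Its norm is $\sqrt q\cdot2^{n/2}$.

We apply Lemma 2 with $\lambda=\sqrt q$. Since $2^{-\eta n/2}=q^{-6/\eta}$ and $N+1\le q$, we have $N\lambda2^{-\eta n/2}\le q^{-5/\eta}$. Therefore
$$|E_\alpha|\le2^j\,(N+1)\,\big(q^{-5/\eta}\big)^{\eta j}\le2^jq^{1-5j}.$$
At most $(Rq)^j$ vectors have support of size $j$, and $2R\le q$. The total is at most $\sum_{j\ge1}q^{1-3j}\le1/q$. ∎

### B.5 The labels alone do not suffice

For distinct polynomials $P_1,P_2$ of degree less than $b$,
$$0\le\mathbb E_a[F_{P_1}(a)F_{P_2}(a)]=\Pr_{a_0}[P_1(a_0)=P_2(a_0)]\le b/q. \tag{7}$$
The restriction of a classifier $c$ to inactive examples is a function of $a$. Define the *list* of $c$ to be the set of polynomials $P_1$ of degree less than $b$ with $\mathbb E_a[c(a)F_{P_1}(a)]\ge\gamma$. If the list has $j$ members, then (7) and Cauchy–Schwarz give $j^2\gamma^2\le j+j^2b/q$. Since $b/q\le\gamma^2/2$, we get $j\le2/\gamma^2$.

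Let $\mathsf{Good}$ be the event that $P+Q$ is on the list of the learner's output. It is determined by $\omega$ and $M_N$. If the output has error at most $1/2-\gamma$, then its error on inactive examples is at most $1/2-\gamma+p\le(1-\gamma)/2$, so $\mathsf{Good}$ occurs.

We use the following published result.

**Theorem 2 (Garg, Raz and Tal, 2018).** *There is an absolute constant $c_1>0$ such that the following holds for all sufficiently large integers $r$ and all integers $k_1,k_2\ge r$. Let $F:\mathcal A\times\mathcal X\to\{-1,1\}$. Suppose that every submatrix with at least a $2^{-k_1}$ fraction of the rows and a $2^{-k_2}$ fraction of the columns has average entry at most $2^{-r}$ in absolute value. Let $x\in\mathcal X$ be uniform. Then any one-pass algorithm with at most $c_1k_1k_2$ bits of memory, given at most $2^{c_1r}$ samples $(a,F(a,x))$ with independent uniform $a$, outputs $x$ with probability at most $2^{-c_1r}$.*

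As in Definition 1, the algorithm may use arbitrary transition maps.

**Lemma 5.** $\Pr_0[\mathsf{Good}]\le\eta$.

*Proof.* Under $\Pr_0$, the polynomial $Q$, the tables, the activity marks and the addresses are independent of $P$ and of the points $a$. Treat them as random coins. Since $F_{P+Q}=F_PF_Q$, the learner becomes a randomized one-pass algorithm with $W$ bits that reads $N$ samples $(a,F_P(a))$. Let it output a uniform member of its list, minus $Q$. It recovers $P$ with probability at least $\frac{\gamma^2}2\Pr_0[\mathsf{Good}]$. We show that this probability is $q^{-\Omega(1)}$, which proves the lemma.

If $N\le hf/2$, the algorithm sees only $N$ bits that depend on $P$. It then succeeds with probability at most $2^Nq^{-h}\le q^{-1/2}$.

Suppose that $N>hf/2$. Consider the matrix $F_P(a)$, with rows $a\in\mathbb F^2$ and columns $P$ of degree less than $h$. By (7), the average of any $q^{h/2}$ or more columns has mean square at most $q^{-h/2}+b/q\le2q^{-1/2}$. Its average over at least a $q^{-1/8}$ fraction of the rows therefore has absolute value at most
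$$\big(2q^{-1/2}q^{1/8}\big)^{1/2}\le q^{-1/8}.$$
So the matrix satisfies the hypothesis of Theorem 2 with $k_1=r=\lfloor f/8\rfloor$ and $k_2=\lfloor hf/2\rfloor$. By (3),
$$W\le\frac{KSm}{N}\le\frac{2KSm}{hf}\le\frac{2K}{\eta^{77}\Lambda}\,hf^2\le c_1k_1k_2$$
for large $C$. By (3) and (6), $N\le2^{c_1r}$. The success probability is thus at most $2^{-c_1r}=q^{-\Omega(1)}$. ∎

### B.6 Completing the proof

The sum in part 2 of Theorem 1 is an average over the learner's coins, so we may assume that the learner is deterministic. The bound is trivial if $\rho>K$, so let $\rho\le K$. It suffices to bound $\sum_k\Pr_k[\mathsf{Good}]$.

Suppose first that $W<bf/2$. The learner has at most $2^W$ possible outputs, whose lists contain at most $2^{W+1}/\gamma^2$ polynomials in total. Under each $\Pi_k$, the polynomial $P+Q$ is uniform over $q^b$ values. Hence $\Pr_k[\mathsf{Good}]\le2\gamma^{-2}q^{-b/2}\le\eta$, and the sum is at most $K\eta\le\gamma$.

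Suppose now that $W\ge bf/2$. Apply Lemma 4 to the complement of $\mathsf{Good}$:
$$\Pr\nolimits_k[\mathsf{Good}]\le1-\Pr\nolimits_k[\text{not }\mathsf{Good},\ k\text{ is closed}]\le\Pr\nolimits_0[\mathsf{Good}]+\Pr\nolimits_0[k\text{ is open}]+\frac1q .$$
Summing over $k$, and using Lemmas 3 and 5 with $1/q\le\eta$, we obtain
$$\sum_{k=1}^K\Pr\nolimits_k[\mathsf{Good}]\le\lfloor\rho+\gamma\rfloor+6K\eta\le\lfloor\rho+\gamma\rfloor+\gamma .$$
This proves Theorem 1. ∎

### B.7 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Let $j=\lceil(1-\delta)K\rceil$. For the upper bound, run a uniformly random set of $j$ of the learners in parallel. A given learner is omitted with probability $1-j/K<\delta$. Then count the errors of each on a constant number of further examples, depending only on $K,\varepsilon,\delta$, and return the best. By Hoeffding's inequality this matches the family. It has $W=jS+O(1)$ and $N=m+O(1)$. Since $S,m\ge\Lambda$, its overhead tends to $j$.

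For the lower bound, fix $0<\gamma\le1/2-\varepsilon$ and take the family of Theorem 1. A learner that matches it has error at most $\varepsilon$ with probability at least $1-\gamma-\delta$ under each $\Pi_k$. Therefore
$$\lfloor\rho+\gamma\rfloor\ge(1-\delta)K-(K+1)\gamma .$$
For small $\gamma$ the right side exceeds $j-1$, so $\rho\ge j-\gamma$. As $\Lambda\to\infty$, we may let $\gamma\to0$. ∎

*Proof of Corollary 2.* Put $r=s-c_0$, and identify $[K]$ with the set of functions $\kappa:[r]\to[r]$. We store $\kappa$ in $r$ states, by a device that goes back to Chaitin (1966). In state $i\in[r]$, the machine moves right on its work tape. It enters state $i-1$ if it read a blank, and state $\kappa(i)$ if it read a mark. State $0$ belongs to a fixed controller.

Started in state $r$ on blank tape, the machine reaches state $0$ after $r$ cells, so the controller can measure $r$. With a single mark placed after $r-i$ blanks, it reaches state $0$ after $r-i+1+\kappa(i)$ cells, so the controller can measure $\kappa(i)$. The controller then runs the common program of Theorem 1. It has an absolute number $c_0$ of states. Thus every $B_k$ is an $s$-state polynomial-time TM.

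By Theorem 1, there are a $k$ and a $\mathcal D$ in the support of $\Pi_k$ on which a single run has error at most $1/2-\gamma$ with probability at most $(\rho+2\gamma)/K$. A union bound over the $L$ runs, which needs no independence between them, completes the proof. ∎
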